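# A Short Convergence Proof for a Refined Primal-Dual Algorithm for a Saddle-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li and Wu introduced a primal-dual algorithm with a constant correction step size for finite-dimensional convex-concave problems with bilinear coupling. Assuming that a saddle point exists, they proved global convergence, an ergodic $O(1/t)$ rate and a non-ergodic $o(1/\sqrt t)$ rate under explicit step size conditions. We give a short, self-contained proof of all three results under the same conditions. Their formula for the step size is a law of cosines, and it shows that the correction acts as a strict linear contraction centered at the predictor. One inequality, used twice, then yields the three results. No block matrix has to be tested for definiteness, and no cases are distinguished. We also find the exact range of correction step sizes for which the contraction property holds. This range is larger than the original one, and the three results hold on all of it.

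**Key words:** *saddle-point problem, primal-dual algorithm, prediction-correction, contraction, convergence rate*

**Mathematics Subject Classification:** *90C25, 65K10*

## 1 Introduction

Let $\mathcal X\subseteq\Re^n$ and $\mathcal Y\subseteq\Re^m$ be closed convex sets, let $\theta_1:\Re^n\to\Re$ and $\theta_2:\Re^m\to\Re$ be convex, and let $A\in\Re^{m\times n}$. Put $\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)$. The problem is to compute $(x^*,y^*)\in\mathcal X\times\mathcal Y$ with

$$\Phi(x^*,y)\le\Phi(x^*,y^*)\le\Phi(x,y^*)\qquad\forall\,(x,y)\in\mathcal X\times\mathcal Y. \tag{1.1}$$

We always assume that such a point exists. Linearly constrained convex programs and total variation models in imaging lead to problems of this form.

Primal-dual methods for (1.1) alternate a proximal step in $x$, an extrapolation with parameter $\eta$, and a proximal step in $y$. The two step sizes are written $1/r$ and $1/s$. Zhu and Chan [12] used $\eta=0$, and Chambolle and Pock [1] proved convergence for $\eta=1$ and $rs>\|AA^T\|$. He and Yuan [5] allowed every $\eta\in[-1,1]$ under the condition

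$$rs>\frac{(1+\eta)^2}{4}\|AA^T\|, \tag{1.2}$$

by adding a correction whose step size is recomputed at each iteration. Li, Li and Wu [8] showed that any constant correction step size $\alpha\in(0,\sigma]$ suffices, where $\sigma$ is given by (3.2) below. Their main results are global convergence [8, Theorem 4.5] and the two rates [8, Theorems 4.6 and 4.10].

The proof in [8] rests on the positive definiteness of a matrix $G=Q^T+Q-\sigma M^THM$. There $G$ is multiplied out and split into two block matrices, which are examined separately for three ranges of a parameter $\tau$. A four-vector identity then gives the contraction inequality, and a second calculation [8, Lemma 4.7 and Theorem 4.8] shows that the residual is monotone.

General frameworks do not remove the first of these tasks. The prediction-correction framework in [6] takes $G\succ0$ as a hypothesis. To use the splitting methods of Latafat and Patrinos [7] or Giselsson [4, Section 3.2] with a constant step size, one must verify an inequality of the same kind. Residual monotonicity also has its own calculation in [7, Theorem 3.2]. We know of no verification for the constant $\sigma$ other than the one in [8].

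This paper makes three contributions.

(1). We show that the definition of $\sigma$ is a law of cosines. Expanding one square then gives $\|I-\alpha M\|_H<1$ for $\alpha\in(0,\sigma]$, where $M$ is the correction matrix. This replaces the analysis of $G$.

(2). We derive all three results, under the assumptions of [8], from one consequence of this bound, inequality (4.5). Residual monotonicity follows by a second substitution into that inequality.

(3). As a supplement, for $\eta\in[-1,1]$ and under (1.2), we determine all $\alpha>0$ with $\|I-\alpha M\|_H<1$. The three results extend to these $\alpha$.

Several ingredients are known. Requiring the new iterate to be closer to the predictor than the old one is the relative error criterion of Solodov and Svaiter [9]. It also underlies Tseng's method [10], which corresponds to $\eta=-1$ and $\alpha=1$. The difference of these two squared distances appears in [6, (2.9)] and [8, (4.15)], where it is converted into the quadratic form of $G$; we estimate it directly. Deducing residual rates from nonexpansiveness is standard for fixed-point iterations [2], and Xue [11] treats corrected resolvent steps as such iterations. Lemma 4.1 is the usual optimality inequality [8, Lemma 4.1], and the closing compactness, averaging and summability arguments are classical. All of these are proved below in the form needed.

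Section 2 fixes notation and Section 3 states the algorithm. Section 4 contains the proof. Section 5 gives the supplement, and Section 6 concludes.

## 2 Preliminaries

Write $\Omega:=\mathcal X\times\mathcal Y$, and let $\Omega^*$ be the set of solutions of (1.1). For $u=(x,y)$ and $u'=(x',y')$, define the gap

$$\Delta(u',u):=\Phi(x',y)-\Phi(x,y').$$

It is continuous, it is convex in $u'$, and $\Delta(u',u)=-\Delta(u,u')$. For $u^*\in\Omega$,

$$u^*\in\Omega^*\iff\Delta(u^*,u)\le0\quad\forall\,u\in\Omega. \tag{2.1}$$

Indeed, (1.1) implies the right-hand side, and the choices $x=x^*$ and $y=y^*$ recover the two halves of (1.1).

**Lemma 2.1.** *Let $f$ be convex, let $g$ be differentiable, and let $\tilde z$ minimize $f+g$ over a convex set $\mathcal Z$. Then $f(\tilde z)-f(z)\le(z-\tilde z)^T\nabla g(\tilde z)$ for all $z\in\mathcal Z$.*

*Proof.* For $\lambda\in(0,1]$, minimality and convexity give $\lambda(f(\tilde z)-f(z))\le g(\tilde z+\lambda(z-\tilde z))-g(\tilde z)$. Divide by $\lambda$ and let $\lambda\to0$. $\square$

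For $r,s>0$, let $H:=\operatorname{diag}(rI_n,sI_m)$ and $\langle u,u'\rangle_H:=u^THu'$. We write $\|\cdot\|_H$ for the associated vector and operator norms, and $\|\cdot\|$ for the Euclidean ones.

## 3 The Primal-Dual Algorithm with Refined Step Sizes

Let $\eta\in[-1,1]$, and let $r,s>0$ satisfy (1.2). As in [8], choose $\tau$ with

$$\tau>\frac{(1+\eta)^2}{4}\qquad\text{and}\qquad rs>\tau\|AA^T\|, \tag{3.1}$$

and set

$$\sigma:=\frac{2\sqrt\tau+(1+\eta)\varepsilon}{\sqrt\tau+\frac1{\sqrt\tau}+(1+\eta)\varepsilon},\qquad\varepsilon:=\operatorname{sgn}(\tau-1)\in\{-1,0,1\}. \tag{3.2}$$

> **Algorithm 1** (Li, Li and Wu [8]).
>
> **Step 0.** Fix $\alpha\in(0,\sigma]$ and any $u^0=(x^0,y^0)$. Repeat the next two steps for $k=0,1,\dots$.
>
> **Step 1 [Prediction].** Compute $\tilde u^k=(\tilde x^k,\tilde y^k)\in\Omega$ from
> $$\begin{cases}\tilde x^k:=\operatorname{Arg\,min}\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\ \bar x^k:=\tilde x^k+\eta(\tilde x^k-x^k),\\ \tilde y^k:=\operatorname{Arg\,max}\{\Phi(\bar x^k,y)-\frac s2\|y-y^k\|^2\mid y\in\mathcal Y\}.\end{cases} \tag{3.3}$$
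>
> **Step 2 [Correction].** Set
> $$u^{k+1}:=u^k-\alpha M(u^k-\tilde u^k),\qquad M:=\begin{pmatrix}I_n&\frac1rA^T\\ \frac\eta sA&I_m\end{pmatrix}. \tag{3.4}$$

The quadratic terms ensure that both subproblems have unique solutions. With $d^k:=u^k-\tilde u^k$ and $C:=I-\alpha M$, the correction reads

$$u^k=\tilde u^k+d^k,\qquad u^{k+1}=\tilde u^k+Cd^k. \tag{3.5}$$

We abbreviate

$$p:=\frac{1+\eta}2\in[0,1],\qquad b:=\frac{\|A\|}{\sqrt{rs}},\qquad\beta:=\frac1{\sqrt\tau}.$$

Then (3.1) says that $p\beta<1$ and $b<\beta$.

**Lemma 3.1.** *The number $\sigma$ is positive and satisfies*

$$(1-\sigma)^2+2p\,|1-\sigma|\,\sigma\beta+(\sigma\beta)^2=1. \tag{3.6}$$

*Proof.* By (3.2), $\sigma D=2(1+p\beta\varepsilon)>0$, where $D:=1+2p\beta\varepsilon+\beta^2\ge(1+p\beta\varepsilon)^2>0$. Hence $\sigma>0$, and $\sigma-1=(1-\beta^2)/D$ has sign $\varepsilon$. The equation for $\sigma D$ therefore becomes $\sigma(1+\beta^2)+2p\beta|\sigma-1|=2$. Multiply by $\sigma$ and add $1-2\sigma$. $\square$

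Identity (3.6) is the law of cosines: two vectors of lengths $|1-\sigma|$ and $\sigma\beta$, at an angle with cosine $p$, have a sum of length one.

## 4 Convergence Analysis

Throughout this section, $\{u^k\}$ and $\{\tilde u^k\}$ are generated by Algorithm 1 with the parameters of Section 3.

### 4.1 Contraction properties

We need one fact about the prediction and one about the correction.

**Lemma 4.1.** *For all $k\ge0$ and $u\in\Omega$,*

$$\Delta(\tilde u^k,u)\le\langle\tilde u^k-u,Md^k\rangle_H. \tag{4.1}$$

*Proof.* Write $d^k=(d_x,d_y)$, so that $y^k=\tilde y^k+d_y$ and $\bar x^k=\tilde x^k-\eta d_x$. Lemma 2.1, applied to the two subproblems in (3.3), gives

$$\begin{aligned}\theta_1(\tilde x^k)-\theta_1(x)-(\tilde x^k-x)^TA^T\tilde y^k&\le(\tilde x^k-x)^T(rd_x+A^Td_y),\\ \theta_2(\tilde y^k)-\theta_2(y)+(\tilde y^k-y)^TA\tilde x^k&\le(\tilde y^k-y)^T(\eta Ad_x+sd_y).\end{aligned}$$

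Their sum is (4.1). $\square$

**Lemma 4.2.** *With $c:=\alpha\sigma(\beta^2-b^2)>0$,*

$$\|Cd\|_H^2\le(1-c)\|d\|_H^2\qquad\forall\,d\in\Re^{n+m}. \tag{4.2}$$

*Proof.* Let $N:=M-I$, and let $d=(x,y)$ satisfy $\|d\|_H^2=r\|x\|^2+s\|y\|^2=1$. Since $|\eta|\le1$ and $2\sqrt{rs}\,\|x\|\|y\|\le1$,

$$\|Nd\|_H^2=\frac{\|A^Ty\|^2}r+\frac{\eta^2\|Ax\|^2}s\le b^2,\qquad|\langle d,Nd\rangle_H|=2p\,|y^TAx|\le pb. \tag{4.3}$$

Expand the square of $(I-\sigma M)d=(1-\sigma)d-\sigma Nd$, and use (4.3), $b<\beta$ and (3.6):

$$\|(I-\sigma M)d\|_H^2\le(1-\sigma)^2+2p\,|1-\sigma|\,\sigma\beta+\sigma^2b^2=1-\sigma^2(\beta^2-b^2). \tag{4.4}$$

Finally, $Cd=(1-\frac\alpha\sigma)d+\frac\alpha\sigma(I-\sigma M)d$, so (4.2) follows from the convexity of $\|\cdot\|_H^2$. $\square$

Since $d-Cd=\alpha Md$, expanding both squares and using (4.2) shows that, for all $w,d\in\Re^{n+m}$,

$$\|w+d\|_H^2-\|w+Cd\|_H^2\ \ge\ 2\alpha\langle w,Md\rangle_H+c\|d\|_H^2. \tag{4.5}$$

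**Theorem 4.3.** *For all $k\ge0$ and $u\in\Omega$,*

$$\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2\ge2\alpha\,\Delta(\tilde u^k,u)+c\|d^k\|_H^2. \tag{4.6}$$

*Proof.* Take $w=\tilde u^k-u$ and $d=d^k$ in (4.5), and use (3.5) and (4.1). $\square$

### 4.2 Global convergence

**Theorem 4.4.** *The sequences $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same point of $\Omega^*$, and $\sum_k\|d^k\|_H^2<\infty$.*

*Proof.* For any $u^*\in\Omega^*$, (2.1) gives $\Delta(\tilde u^k,u^*)\ge0$. By (4.6), $\|u^k-u^*\|_H$ is non-increasing and $c\sum_k\|d^k\|_H^2\le\|u^0-u^*\|_H^2$.

Thus $d^k\to0$, and a subsequence of $\{u^k\}$ converges to some $u^\infty$. Along it $\tilde u^k\to u^\infty$ as well, so $u^\infty\in\Omega$. Passing to the limit in (4.1) gives $\Delta(u^\infty,u)\le0$ for all $u\in\Omega$, that is, $u^\infty\in\Omega^*$. Hence $\|u^k-u^\infty\|_H$ is non-increasing. It tends to zero along a subsequence, so $u^k\to u^\infty$ and $\tilde u^k=u^k-d^k\to u^\infty$. $\square$

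### 4.3 Convergence rate in ergodic sense

**Theorem 4.5.** *For $t\ge0$, let $\tilde u_t=(\tilde x_t,\tilde y_t):=\frac1{t+1}\sum_{k=0}^t\tilde u^k\in\Omega$. Then*

$$\Phi(\tilde x_t,y)-\Phi(x,\tilde y_t)\le\frac{\|u-u^0\|_H^2}{2\alpha(t+1)}\qquad\forall\,u=(x,y)\in\Omega.$$

*Proof.* By the convexity of $\Delta(\cdot,u)$ and the sum of (4.6) over $k=0,\dots,t$,

$$2\alpha(t+1)\,\Delta(\tilde u_t,u)\le2\alpha\sum_{k=0}^t\Delta(\tilde u^k,u)\le\|u^0-u\|_H^2.\qquad\square$$

### 4.4 Convergence rate in non-ergodic sense

**Theorem 4.6.** *The residual $\|M(u^t-\tilde u^t)\|_H$ is non-increasing and is $o(1/\sqrt t)$. For every $u^*=(x^*,y^*)\in\Omega^*$,*

$$0\le\Phi(\tilde x^t,y^*)-\Phi(x^*,\tilde y^t)=o(1/\sqrt t).$$

*Proof.* Take $w=\tilde u^k-\tilde u^{k+1}$ and $d=d^k-d^{k+1}$ in (4.5). Applying (4.1) at $k$ and at $k+1$ gives

$$\langle w,Md\rangle_H\ge\Delta(\tilde u^k,\tilde u^{k+1})+\Delta(\tilde u^{k+1},\tilde u^k)=0.$$

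By (3.5), $w+d=u^k-u^{k+1}=\alpha Md^k$ and $w+Cd=u^{k+1}-u^{k+2}=\alpha Md^{k+1}$. So $a_k:=\|Md^k\|_H^2$ is non-increasing. It is summable by Theorem 4.4. Therefore, as in [3, Lemma 1.1],

$$\frac t2\,a_t\le\sum_{k=\lfloor t/2\rfloor}^ta_k\to0.$$

Finally, (2.1) and (4.1) give $0\le\Delta(\tilde u^t,u^*)\le\|\tilde u^t-u^*\|_H\sqrt{a_t}$, and $\{\tilde u^t\}$ is bounded. $\square$

This completes the proof of [8, Theorems 4.5, 4.6, 4.8 and 4.10 and Lemma 4.9].

**Remark 4.7.** The statements of [8] that involve $G$ were not needed, but they also follow. In that paper $Q=HM$, so (4.4) gives

$$d^TGd=2\langle d,Md\rangle_H-\sigma\|Md\|_H^2=\frac{\|d\|_H^2-\|(I-\sigma M)d\|_H^2}{\sigma}\ge\sigma(\beta^2-b^2)\|d\|_H^2.$$

This is [8, Lemma 4.2] with an explicit constant. Moreover,

$$\|d\|_H^2-\|Cd\|_H^2=2\alpha\langle d,Md\rangle_H-\alpha^2\|Md\|_H^2\ge\alpha\,d^TGd.$$

So (4.5) and (4.6) remain true with $\alpha\|\cdot\|_G^2$ in place of $c\|\cdot\|_H^2$, which gives [8, Theorems 4.3 and 4.4].

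**Remark 4.8.** If $\mathcal X=\Re^n$ and $\mathcal Y=\Re^m$, then $A^Ty^*\in\partial\theta_1(x^*)$ and $-Ax^*\in\partial\theta_2(y^*)$. In this case

$$\Delta(u,u^*)=\big[\theta_1(x)-\theta_1(x^*)-(A^Ty^*)^T(x-x^*)\big]+\big[\theta_2(y)-\theta_2(y^*)+(Ax^*)^T(y-y^*)\big]$$

is a sum of two generalized Bregman distances. Theorems 4.5 and 4.6 thus contain the Bregman estimates of [8].

## 5 The Range of the Correction Step Size

Theorems 4.3–4.6 use the restriction $\alpha\le\sigma$ only through (4.2), for some $c>0$. They therefore hold whenever $\alpha>0$ and $\|I-\alpha M\|_H<1$. This condition can be solved exactly.

**Theorem 5.1.** *Let $\eta\in[-1,1]$, let $r,s>0$ satisfy (1.2), and let $\alpha>0$. With $b=\|A\|/\sqrt{rs}$,*

$$\|I-\alpha M\|_H<1\iff\alpha<\alpha^*:=\frac{2-(1+\eta)b}{1-\eta b^2}.$$

*Consequently $\sigma<\alpha^*$ for every $\tau$ satisfying (3.1), and Theorems 4.4–4.6 hold for the iteration (3.3)–(3.4) with any $\alpha\in(0,\alpha^*)$.*

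*Proof.* Put $q:=1-p$, so that $\eta=p-q=p^2-q^2$. Condition (1.2) says that $pb<1$. Hence $1-\eta b^2\ge1-p^2b^2>0$ and $0<\alpha^*\le2/(1+pb)$.

Suppose that $\alpha<\alpha^*$. Then $\alpha pb<1$. Let $N_+$ and $N_-$ be the matrix $N=M-I$ for $\eta=1$ and $\eta=-1$, respectively, so that $N=pN_++qN_-$. The estimates (4.3) hold for every $\eta\in[-1,1]$ and all $r,s>0$. They give $\|N_\pm\|_H\le b$ and $\langle d,N_-d\rangle_H=0$ for all $d$. By the triangle inequality and the Pythagorean theorem,

$$\|I-\alpha M\|_H\le\|(1-\alpha)I-\alpha qN_-\|_H+\alpha pb\le\sqrt{(1-\alpha)^2+\alpha^2q^2b^2}+\alpha pb.$$

The right-hand side is less than one, because

$$(1-\alpha pb)^2-(1-\alpha)^2-\alpha^2q^2b^2=\alpha(1-\eta b^2)(\alpha^*-\alpha)>0.$$

For the converse, choose unit singular vectors $v,z$ with $Av=\|A\|z$ and $A^Tz=\|A\|v$. The vectors $e_1:=(v/\sqrt r,0)$ and $e_2:=(0,z/\sqrt s)$ are $H$-orthonormal, with $Me_1=e_1+\eta be_2$ and $Me_2=be_1+e_2$. For $d:=(1-b)e_1+(1-\eta b)e_2$ we obtain $Md=(1-\eta b^2)(e_1+e_2)\ne0$ and

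$$\|d\|_H^2-\|(I-\alpha M)d\|_H^2=2\alpha(1-\eta b^2)^2(\alpha^*-\alpha).$$

Thus $\|I-\alpha M\|_H\ge1$ when $\alpha\ge\alpha^*$.

Now (4.4) implies $\sigma<\alpha^*$. For $\alpha\in(0,\alpha^*)$, inequality (4.2) holds with $c=1-\|I-\alpha M\|_H^2>0$, and the proofs of Theorems 4.3–4.6 apply unchanged. $\square$

For example, if $\eta=0$ and $b=3/2$, then $\alpha^*=1/2$. In contrast, (3.1) forces $\beta\in(3/2,2)$, so $\sigma=(2-\beta)/(1-\beta+\beta^2)<2/7$. The threshold $\alpha^*$ is exact for the contraction property in the $H$-norm; we do not claim that the algorithm diverges beyond it.

## 6 Conclusions

Under the step size conditions of [8], the correction step applies a strict linear contraction to the displacement of the iterate from its predictor. This follows from two elementary estimates and the law of cosines satisfied by $\sigma$. When a saddle point exists, comparing an iterate with a test point gives global convergence and the ergodic rate, and comparing two consecutive iterates gives the non-ergodic rate. For $\eta\in[-1,1]$ and under (1.2), the same argument covers every correction step size in $(0,\alpha^*)$.
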